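\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\EL}{\mathcal{E}^{\ell}}
\newcommand{\EH}{\hat{\mathcal{E}}^{\ell}}
\newcommand{\fl}{f^{\ell}_{\rho}}
\newcommand{\nK}[1]{\|#1\|_K}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Almost Quadratic Price of Parameter-free Kernel Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
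Parameter-free algorithms learn a kernel predictor almost as accurately as algorithms that are told the norm of the best one. We ask whether they can also be as cheap, and show that in classification they cannot. If the Bayes classifier is known to have bounded norm, $O(T\log T)$ kernel evaluations on $T$ samples give excess risk $\tilde O(T^{-1/2})$. Every algorithm with the parameter-free guarantee needs $T^{2-o(1)}$ evaluations, even on problems whose Bayes classifier is a constant.
The cause is an unconditional lower bound. With $B^{4-\eps}$ adaptively chosen evaluations of the Gaussian kernel, and any number of samples, a noise-free problem with margin $1/B$ cannot be told apart from one where no classifier beats the constant. Hence the $O(B^4)$ cost of the kernel Perceptron has the optimal exponent even for guessing a single label with probability $0.51$, and the same exponent is needed to approximate the optimal value of a support vector machine. Smooth losses behave differently. For them we give a parameter-free algorithm that reads a fraction of the kernel matrix equal, up to a logarithm, to its own risk bound.
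\end{abstract}

\section{Introduction}

Training a kernel predictor involves two tasks: deciding how complex the predictor should be, and fitting it. Orabona~\cite{Orabona14} showed that they can be merged. His algorithm PiSTOL makes one pass over $T$ samples and, for any convex Lipschitz loss, comes within $\tilde O((1+\nK{h})/\sqrt T)$ of the risk of every function $h$ in a Reproducing Kernel Hilbert Space (RKHS). As a result it adapts to the unknown regularity of the target without validation. Later work has examined in detail the logarithmic factors that such guarantees lose against a tuned method~\cite{OrabonaP16,CutkoskyO18,CarmonH24,KreislerCH26}. Statistically, model selection is close to free.

The case that it is also computationally free rests on a comparison with Stochastic Gradient Descent (SGD), since both methods evaluate the kernel about $T^2/2$ times. However, a learner that knows the right complexity has better options than SGD. On easy problems, subsampling and divide-and-conquer methods keep the optimal rates while ignoring most of the kernel matrix~\cite{RudiCR15,LinC20}. One would hope to get the same savings without prior knowledge, by starting from a small model and enlarging it only when the data call for it.

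Our main finding is that in classification no such procedure exists: \emph{Finding out whether a larger model would help takes almost as many kernel evaluations as training it.} We construct two families of distributions. In the first, the constant classifier is optimal among all measurable functions. In the second, the label is exactly a function of RKHS norm at most $B$. We prove that telling them apart takes $B^{4-o(1)}$ evaluations, whatever the sample size. No restriction is placed on the running time, on the form of the output, or on how the evaluations are chosen.

We complement this with two algorithms. The first shows that a known bound on the norm brings the cost down to almost linear, so the gap really is the price of model selection. The second shows that, when the goal is the risk of a smooth loss, a parameter-free learner can adapt its cost along with its rate.

Sec.~\ref{sec:def} fixes the model, and Sec.~\ref{sec:gentle} describes the construction informally. The lower bound and its consequences are in Sec.~\ref{sec:lower}, and the two algorithms in Sec.~\ref{sec:upper}. We compare with earlier work in Sec.~\ref{sec:rel} and list limitations in Sec.~\ref{sec:disc}. The Appendix contains the proofs.

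\section{Problem Setting and Definitions}
\label{sec:def}

Let $K$ be a Mercer kernel on a compact set $\mathcal X$ with $K(x,x)\le1$, and let $\HK$ be its RKHS. The pairs $(x_t,y_t)$, $t=0,1,\dots,T$, are independent with law $\rho$ on $\mathcal X\times\{-1,1\}$. The pair with index $0$ is the test point. We write $f_\rho(x)=\E[y\mid x]$ for the regression function and $f_c=\sign(f_\rho)$ for the Bayes classifier, with $\sign(0)=1$. The misclassification risk is $\Risk(f)=\Prob(\sign f(x)\ne y)$. For a convex loss $\ell:\R\to\R_+$, let $\EL(f)=\E\,\ell(yf(x))$, let $\EH$ be its empirical version on the training set, and let $\fl(x)$ minimize $t\mapsto\E[\ell(yt)\mid x]$. As in~\cite{Orabona14}, we assume that this minimizer exists. For the hinge loss $\max(1-t,0)$ one can take $\fl=f_c$. In that case $\EL(f_c)=2\Risk(f_c)$, and the excess $\ell$-risk bounds the excess misclassification risk~\cite{Zhang04}. The notation $\tilde O$ omits powers of $\log T$.

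\paragraph{Learners and their cost.}
A \emph{learner} is a randomized algorithm that receives $y_1,\dots,y_T$, asks for values $K(x_i,x_j)$ with $0\le i,j\le T$, and outputs a guess $\hat y$ of $y_0$. Each request may depend on all the earlier answers. Its \emph{error} is $\Prob(\hat y\ne y_0)$, and $\Cost$ is the number of requests. All other computation is free. A method that returns $f=\sum_i\alpha_iK(x_i,\cdot)$ gives a learner with error $\E\Risk(f)$, at the price of $T$ more requests. The definition also covers cross-validation, voting, nearest neighbors in the kernel metric, and methods that wait for the test point before doing any work.

\paragraph{Parameter-free guarantees.}
Define
\[
A^\ell_T(\rho):=\inf_{h\in\HK}\ \EL(h)-\EL(\fl)+\frac{1+\nK h}{\sqrt T}.
\]
For a convex Lipschitz loss, \cite[Theorem~1]{Orabona14} and the online-to-batch conversion show that PiSTOL has expected excess $\ell$-risk $\tilde O(A^\ell_T)$. For $0<\beta\le1$, let $\mathcal P_\beta$ be the set of distributions such that
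\begin{equation}
\label{eq:class}
\inf_{h\in\HK}\ \E|h(x)-f_c(x)|+\gamma\nK h^2\le5\gamma^\beta\qquad\text{for all }\gamma>0 .
\end{equation}
This is the condition of \cite[Theorem~3]{Orabona14} for the hinge loss, with a fixed constant. On $\mathcal P_\beta$, PiSTOL has excess misclassification risk $\tilde O(T^{-\beta/(1+\beta)})$ without knowing $\beta$.

\paragraph{Two kinds of problems.}
We call $\rho$ \emph{trivial} if $f_\rho>0$ almost everywhere, so that the Bayes classifier is the constant $1$. We call $\rho$ \emph{$B$-separable} if $y=h(x)$ almost surely for some $h$ with $\nK h\le B$.

All our lower bounds use the Gaussian kernel on the unit sphere of a Euclidean space,
\[
K(x,x')=\exp(-\|x-x'\|^2/2)=e^{-1}\sum_{j\ge0}\langle x,x'\rangle^j/j!\,,
\]
and the guarantees that they assume are meant to hold in every dimension. The first two terms of the series show that
\begin{equation}
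\label{eq:norms}
\nK1^2\le e,\qquad\nK{\langle w,\cdot\rangle}^2\le e\|w\|^2 .
\end{equation}
In particular, for this kernel a trivial distribution belongs to every $\mathcal P_\beta$.

\section{A Gentle Start: the Perceptron, Duplicates, and Shares of a Label}
\label{sec:gentle}

On a $B$-separable problem, the kernel Perceptron makes at most $B^2$ mistakes~\cite{Novikoff62}. If we run it on $\lceil100B^2\rceil$ samples and pick an iterate at random, the error is at most $0.01$ and the cost is $O(B^4)$. A parameter-free learner has to succeed for $B$ almost as large as $\sqrt T$, where this cost becomes $T^2$. The question is whether it can avoid the expense when the problem turns out to be trivial.

The usual hard instances do not settle this. They place the inputs on about $B^2$ orthogonal vectors~\cite{CesaBianchiMS15,FernandezWY19}. Sorting a whole sample into groups of identical points then takes of the order of $B^4$ evaluations. But the copies of any one point can be found with $O(B^2)$ evaluations. This is enough to predict its label, and a few such searches reveal whether the labels can be predicted at all. We need an instance that resists this kind of local inspection.

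We split the label into additive shares. Put $s_0=y$, draw $s_1,\dots,s_m$ independently from a wide Laplace distribution, and for $\theta\in\{0,1\}$ let
\begin{equation}
\label{eq:shares}
\phi^\theta=(s_0-s_1,\ s_1-s_2,\ \dots,\ s_{m-1}-s_m,\ \theta s_m)\in\R^{m+1}.
\end{equation}
The coordinates of $\phi^1$ add up to $y$. An input that contains $\phi^1$, scaled by a factor of order $1/B$, therefore gives a $B$-separable problem. In $\phi^0$ the last share is missing, and the remaining ones move the odds of $y$ only slightly. If the prior favors $y=1$, the problem is trivial.

The rest of this section is only intuition. Suppose that each inner product were observed with independent noise of variance $\sigma^2$. The shares contribute about $B^{-2}$ to it. Correlating one row of the Gram matrix with the labels recovers $s_1$ for one point, using about $\sigma^2B^4$ entries. To recover $s_2$ in the same way, we need $s_1$ for that many points, which takes $(\sigma^2B^4)^2$ entries. With a polynomially smaller budget, the information decays geometrically along the chain. For a large constant $m$ it never reaches $s_m$, which is the only place where the two problems differ.

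There are two obstacles to a proof. First, the learner picks its entries adaptively. We handle this with a bound on the derivatives of its acceptance probability, which reduces the analysis to counting small subgraphs. Second, a large Gram matrix cannot have independent noise in its entries, because it must be positive semidefinite. We show that suitable random features of dimension $M^{1/2+o(1)}$ imitate such noise, with $\sigma^2=M^{-1/2-o(1)}$, against any algorithm that reads $M$ entries. Solving $M=(\sigma^2B^4)^2$ then gives $M\approx B^4$.

\section{The Lower Bound and the Price of Model Selection}
\label{sec:lower}

Below, $\Prob_\theta$ refers to the experiment that first draws the distribution $\rho_\theta$ and then draws independent samples from it.

\begin{theorem}
\label{thm:main}
Let $\eps\in(0,1)$ and $q_0\in(0,\frac12)$. There is $B_0$ such that, for all $B\ge B_0$, $q\in(0,q_0]$ and integers $1\le M\le B^{4-\eps}$, there are random distributions $\rho_0,\rho_1$, with inputs on a unit sphere of dimension at most $B^{16}$, that have the following properties.
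\begin{itemize}
\item Every realization of $\rho_0$ is trivial, and every realization of $\rho_1$ is $B$-separable. All of them give probability $q$ to the label $-1$.
\item Consider any algorithm that sees all the labels of a sample of any size, makes at most $M$ adaptive evaluations of the Gaussian kernel on its inputs, and then accepts or rejects. It satisfies
\[
|\Prob_1(\mathrm{accept})-\Prob_0(\mathrm{accept})|\le\frac{M}{B^{4-\eps}} .
\]
\end{itemize}
\end{theorem}

The trivial distributions in the proof are not borderline: $f_\rho$ is bounded below by a positive constant that depends only on $q_0$. Under $\rho_0$ no guess has error below $q$. A learner that does better under $\rho_1$ must therefore keep working until it can tell the two apart, and so it must work just as long under $\rho_0$.

\begin{cor}
\label{cor:predict}
Take $\eps,q_0,B,q$ as in Theorem~\ref{thm:main}, and let $\eta\ge2B^{\eps-4}$. Suppose that a learner, with any number $T$ of samples, has error at most $q-\eta$ on every $B$-separable distribution with $\Prob(y=-1)=q$. Then on some trivial distribution
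\[
\E[\Cost]\ge\tfrac14\eta^2B^{4-\eps}.
\]
\end{cor}

For example, take $q=0.495$ and $\eta=0.005$. A learner that guesses one label with probability $0.51$ on all $B$-separable problems needs a budget of $B^{4-o(1)}$ evaluations. Thus no kernel method improves on the exponent of the Perceptron, even with unlimited data. For parameter-free learning we get the following.

\begin{cor}
\label{cor:price}
Consider a learner defined for every $T$, and let $C_T$ be the supremum of its expected cost over the trivial distributions.
\begin{itemize}
\item If its excess misclassification risk is at most $T^{o(1)}A^\ell_T(\rho)$ uniformly in $\rho$, where $\ell$ is the hinge loss, then $C_T\ge T^{2-o(1)}$.
\item If for some $\beta\in(0,\frac13)$ its excess misclassification risk is at most $T^{-\frac{\beta}{1+\beta}+o(1)}$ uniformly on $\mathcal P_\beta$, then $C_T\ge T^{2-6\beta}$ for all large $T$. If this holds for every such $\beta$, then $C_T\ge T^{2-o(1)}$.
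\end{itemize}
\end{cor}

So the quadratic cost of PiSTOL is forced by its guarantee, and it is forced already within the easiest class $\mathcal P_1$. The same applies to any other method with that guarantee, however it organizes its search over regularization parameters. In particular, one cannot cheaply screen a parameter by estimating the objective value that it would reach.

\begin{cor}
\label{cor:svm}
Let $\eps\in(0,1)$, let $B$ be large enough, and let $T\ge300B^2$. Suppose that an algorithm, on every training set of size $T$, estimates
\[
\min_{\nK h\le B}\ \frac1T\sum_{t=1}^T\max(1-y_th(x_t),0)
\]
within $\frac14$ with probability at least $\frac23$. Then in the worst case it makes at least $0.3\,B^{4-\eps}$ kernel evaluations.
\end{cor}

\section{Cheap Learning with a Known Norm or a Smooth Loss}
\label{sec:upper}

The results in this section hold for every kernel with $K(x,x)\le1$. We first show that the cost in Corollary~\ref{cor:price} comes from not knowing the model.

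\begin{theorem}
\label{thm:known}
Given $B\ge1$ and $T\ge2$, one can compute with $O(B^2T\log T)$ kernel evaluations an expansion $\hat f$ with at most $\lceil4B^2\rceil$ terms such that
\[
\E[\Risk(\hat f)]-\Risk(f_c)\le6\inf_{\nK h\le B}\E|h(x)-f_c(x)|+O\left(\frac{B\log^2T}{\sqrt T}\right).
\]
In particular, if $\beta$ is known, the rate $\tilde O(T^{-\frac\beta{1+\beta}})$ is attained on $\mathcal P_\beta$ with $O(T^{\frac2{1+\beta}}\log T)$ evaluations.
\end{theorem}

On $\mathcal P_1$, a tuned learner therefore pays $O(T\log T)$, while a parameter-free one pays $T^{2-o(1)}$. There is a polynomial gap on every other $\mathcal P_\beta$ as well. The algorithm compares crude classifiers on many samples and refined ones on few. Its search takes time $T^{O(B^2)}$, so its role is to establish the separation in kernel evaluations.

Now let the loss be \emph{$H$-smooth}, meaning that $\ell'$ is $H$-Lipschitz. The gradient of the empirical risk is then determined by the current predictor, and a small gradient certifies that no larger model is much better. Algorithm~\ref{alg:smooth} doubles the size of a random subspace until it finds this certificate. It uses the regularizer $\nK f$ with a weight of order $T^{-1/2}$, which was observed in~\cite{Orabona14} to need no tuning. We rescale the loss so that it is $1$-Lipschitz.

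\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE{\bfseries Initialize:} $\tau=10\sqrt{(\log T)/T}$
\FOR{$k=\lceil\sqrt T\rceil,\ 2\lceil\sqrt T\rceil,\ 4\lceil\sqrt T\rceil,\dots$}
\STATE Draw $\lceil64k\log T\rceil$ independent uniform indices in $\{1,\dots,T\}$; if $k\ge T$, take all the indices
\STATE Let $V$ be the span of the corresponding $K(x_i,\cdot)$, and $P$ the orthogonal projection on $V$
\STATE Let $\hat f$ minimize $\EH(f)+\tau\nK f$ over $V$, and set $a_i=y_i\ell'(y_i\hat f(x_i))$
\STATE Let $Z$ be the mean of $a_ia_j\langle K(x_i,\cdot),(I-P)K(x_j,\cdot)\rangle_K$ over $\lceil16Tk\log T\rceil$ independent uniform pairs $(i,j)\in\{1,\dots,T\}^2$
\STATE If $k\ge T$ or $Z\le2\tau^2$, return $\hat f$
\ENDFOR
\end{algorithmic}
\caption{Parameter-free learning with a gradient certificate.}
\label{alg:smooth}
\end{algorithm}

\begin{theorem}
\label{thm:smooth}
Let $\ell$ be nonnegative, convex, $1$-Lipschitz and $H$-smooth. With constants that depend only on $\ell$, Algorithm~\ref{alg:smooth} satisfies
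\[
\E[\EL(\hat f)]-\EL(\fl)=O\big(A^\ell_T\sqrt{\log T}\big),\qquad
\E[\Cost]=O\big(A^\ell_T\,T^2\log T\big).
\]
\end{theorem}

Suppose, as in \cite[Theorem~2]{Orabona14}, that $\fl$ lies in the range of the power $\beta\in(0,\frac12]$ of the integral operator of $K$. The lemmas in the proof of that theorem give $\inf_h\EL(h)-\EL(\fl)+\gamma\nK h^2=O(\gamma^{2\beta})$. Since $\nK h/\sqrt T\le\gamma\nK h^2+1/(\gamma T)$, it follows that $A^\ell_T=O(T^{-2\beta/(2\beta+1)})$. Algorithm~\ref{alg:smooth} thus attains the worst-case rate of PiSTOL with $\tilde O(T^{1+1/(2\beta+1)})$ evaluations, without knowing $\beta$.

This is consistent with Theorem~\ref{thm:main}. Under $\rho_0$ the sign of $f_\rho$ is constant, but its magnitude depends on the shares. A smooth loss is sensitive to that magnitude and counts $\rho_0$ as a hard problem. The hinge loss and the misclassification risk count it as an easy one, and the learner has no cheap way to find this out.

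\section{Related Work}
\label{sec:rel}

Lower bounds on kernel evaluations were introduced by Cesa-Bianchi, Mansour and Shamir~\cite{CesaBianchiMS15}, for algorithms that must return a nearly optimal kernel expansion. They already show that in some regimes nothing beats subsampling the data and reading the whole submatrix. Fern\'andez, Woodruff and Yasuda~\cite{FernandezWY19} obtain nearly tight bounds for approximating the coefficients of kernel ridge regression, and ask for lower bounds on predictive performance. These are the closest results to Theorem~\ref{thm:main}. Both use the block instances of Sec.~\ref{sec:gentle}, where one row of the matrix suffices for one prediction. Our bound holds for a one-bit output, which is what allows us to transfer it to the easy problem. The quadratic time bounds of~\cite{BackursIS17} apply to explicit inputs, but they are conditional and concern very high accuracy. We know of no earlier almost quadratic lower bound on the kernel evaluations needed for a single prediction or for the optimal value.

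Efficient methods with optimal rates for the square loss include Nystr\"om subsampling~\cite{RudiCR15} and distributed SGD~\cite{LinC20}. Random subspaces for convex Lipschitz losses are analyzed in~\cite{DellaVecchiaMDR21}. Their rates are proved for subspace or block sizes chosen according to the problem. The stopping rule of Algorithm~\ref{alg:smooth} is a form of the discrepancy principle~\cite{BlanchardK10,CelisseW21}, evaluated by sampling. Theorem~\ref{thm:known} combines multilevel Monte Carlo~\cite{Giles08} with the idea of building a cover from the possible outputs of a realizable learner~\cite{HopkinsKLM22}.

Model selection under a computational budget is studied in~\cite{AgarwalDBL11}. Limits on adaptation are known for sequential stopping rules~\cite{BlanchardHR18} and under communication constraints~\cite{SzaboZ20}. Kong and Valiant~\cite{KongV18} show that in some settings the best achievable risk can be estimated from far fewer samples than learning needs, and they use moment matching for their lower bounds. Theorem~\ref{thm:main} rules out any polynomial saving of this kind in kernel evaluations. An analogous almost quadratic barrier is known for estimating the size of a maximum matching~\cite{BehnezhadRR24}.

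Several ingredients of our proof come from elsewhere. The chain~\eqref{eq:shares} has the tridiagonal structure of Nesterov's hard quadratic~\cite{Nesterov04}, and the Laplace noise hides the label as it does in differential privacy~\cite{DworkMNS06}. The strategy of interpolating, integrating by parts, and then bounding low-order derivatives of a decision tree follows Bansal and Sinha's analysis of Forrelation~\cite{BansalS21}. Lemma~\ref{lem:der} is in the spirit of the Fourier growth bounds of~\cite{Tal20,SherstovSW21}. We need a version that counts only the monomials of a given family that fit inside one set of queries. Finally, Wishart and Gaussian $n\times n$ matrices are close in total variation only in dimension much larger than $n^3$~\cite{BubeckDER16}. Lemma~\ref{lem:mask} works in much lower dimension, by keeping Wishart terms on both sides and matching their moments.

\section{Discussion}
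\label{sec:disc}

The statistical and computational prices of parameter-free learning turn out to be very different. In classification, not knowing the norm costs logarithmic factors in the risk bound, but it raises the number of kernel evaluations from almost linear to almost quadratic. With a smooth loss, the cost can follow the difficulty of the problem.

Our lower bounds concern algorithms that reach the inputs only through the kernel, and the hard inputs have dimension polynomial in $B$. They say nothing about methods that exploit explicit coordinates or a fixed low dimension. Our upper bounds count evaluations and not arithmetic, and Algorithm~\ref{alg:smooth} is a batch method whose analysis does not give the faster low-noise rates of PiSTOL.

Two questions remain. The first is whether Theorem~\ref{thm:known} can be achieved in time polynomial in both $B$ and $T$. The second concerns a learner that only has to attain the rate on one class $\mathcal P_\beta$ with $\beta<\frac13$. Our results place its best possible cost on trivial problems between $T^{2-6\beta}$ and $\tilde O(T^{2/(1+\beta)})$, and we do not know the exact exponent.

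\appendix

\section{Proofs}

\subsection{Additional Definitions and Known Inequalities}

An \emph{edge} is an unordered pair of distinct elements of $[n]=\{1,\dots,n\}$, where $n\ge2$. An \emph{$M$-test} is a randomized algorithm that adaptively reads at most $M$ entries of a real array indexed by the edges, and then accepts or rejects. Throughout, $\xi$ is an array of independent standard normal variables.

For a given test and $t\in[0,\frac12]$, let $G_t(\mu)$ be the probability that it accepts the array $\mu+\sqrt{1-t}\,\xi$. This is a Gaussian convolution of a bounded function, so it is smooth and each of its derivatives is bounded. This justifies all the differentiations and integrations by parts below. We write $\partial_e$, or $\partial_{uv}$ when $e=\{u,v\}$, for the derivative with respect to $\mu_e$.

We use four known facts.
\begin{itemize}
\item[(F1)] Let $w_i$ be predictable. Let $X_i$ be identically distributed, centered, with all moments finite, and each independent of the past. Then for $p\ge2$,
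\[
\Big\|\max_t\Big|\sum_{i\le t}w_iX_i\Big|\Big\|_p\le C\Big\|\Big(\sum_iw_i^2\Big)^{1/2}\Big\|_p ,
\]
where $C$ depends only on $p$ and the law of $X_1$. This is the Burkholder--Rosenthal inequality~\cite[Theorem~21.1]{Burkholder73}, combined with $\sum|w_i|^p\le(\sum w_i^2)^{p/2}$.
\item[(F2)] Give nonnegative weights of total $W$ to the edges of a loopless multigraph $F$, so that the weights at each vertex add up to at least $1$. Then $F$ has at most $(2M)^W$ homomorphisms into any graph with $M$ edges. This is Shearer's entropy inequality applied to a uniformly random homomorphism~\cite{FriedgutK98}.
\item[(F3)] For a $1$-Lipschitz loss and a fixed $r>0$, with probability at least $1-\delta$,
\[
\sup_{\nK f\le r}\ \EL(f)-\EH(f)\le r\big(2+\sqrt{2\log(1/\delta)}\big)/\sqrt T .
\]
This is the Rademacher bound for a ball of $\HK$~\cite{BartlettM02}.
\item[(F4)] If $X_1,\dots,X_p$ are independent $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\E X_i=I$, then $\frac1p\sum_iX_i\succeq\frac12I$ with probability at least $1-de^{-p/(8R)}$~\cite{Tropp12}.
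\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on three lemmas. The first is the only place where adaptivity has to be dealt with.

\begin{lemma}
\label{lem:der}
For every integer $r\ge1$ and every $\delta>0$ there is $C$ with the following property. For all $n$ and $M$, all $M$-tests, all $t\in[0,\frac12]$, all $\mu$, and all real functions $c$ on $r$-tuples of edges,
\[
\Big|\sum_{e_1,\dots,e_r}c(e_1,\dots,e_r)\,\partial_{e_1}\cdots\partial_{e_r}G_t(\mu)\Big|
\le Cn^\delta\,\|c\|_\infty\max_{|E|\le M}|\supp(c)\cap E^r|^{1/2},
\]
where $E$ ranges over sets of edges.
\end{lemma}

\begin{proof}
Rescaling the array reduces the claim to $t=0$, at the cost of a factor $2^{r/2}$. By conditioning on its random bits and adding dummy requests, we may assume that the test is deterministic and reads exactly $M'=\min\{M,\binom n2\}$ distinct entries. The left side is convex and positively homogeneous in $c$. So we may also assume that $c$ takes the values $\pm1$ on its support.

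For a multi-index $\alpha=(\alpha_e)_e$, let $\He_\alpha=\prod_e\He_{\alpha_e}(\xi_e)$, where $\He_j$ is the monic Hermite polynomial of degree $j$. Differentiating the Gaussian density gives $\partial^\alpha G_0(\mu)=\E[\one(\mathrm{accept})\He_\alpha]$. Let $e_i$ now denote the $i$-th edge that is read, and let $E_i=\{e_1,\dots,e_i\}$. For a family of coefficients $b=(b_\alpha)$, define
\[
S_i(b)=\sum_{\supp\,\alpha\subseteq E_i}b_\alpha\He_\alpha,\qquad
V_i(b)=\sum_{\supp\,\alpha\subseteq E_i}b_\alpha^2,\qquad
N(b)=\max_{0\le i\le M'}\frac{|S_i(b)|}{\sqrt{V_i(b)}},
\]
with $0/0=0$.

Grouping the tuples by their multi-index turns $c$ into a family $b$ of integers with $|b_\alpha|\le r!$. It satisfies $V_{M'}(b)\le r!\,|\supp(c)\cap E_{M'}^r|$. Given the answers, the unread entries of $\xi$ are still independent standard normal variables. Hence $\He_\alpha$ has conditional mean zero unless $\supp\,\alpha\subseteq E_{M'}$. The left side of the lemma therefore equals $|\E[\one(\mathrm{accept})S_{M'}(b)]|$, and it suffices to prove that $\E N(b)\le Cn^\delta$.

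Fix $p\ge2$. For $0\le j\le r$, let $N_j$ be the supremum of $\|N(b)\|_p$ over the integer families that are supported on $|\alpha|=j$ and have $|b_\alpha|\le r!$. Clearly $N_0\le1$. Let $b$ be such a family with $j\ge1$. For an edge $e$ and $1\le a\le j$, put $b^{e,a}_\alpha=b_{\alpha+a\one_e}$ if $\alpha_e=0$, and $b^{e,a}_\alpha=0$ otherwise. This is a family of the same kind, of degree $j-a$. We have $S_0(b)=V_0(b)=0$ and
\[
S_i(b)-S_{i-1}(b)=\sum_{a=1}^jS_{i-1}(b^{e_i,a})\He_a(\xi_{e_i}),\qquad
V_i(b)-V_{i-1}(b)=\sum_{a=1}^jV_{i-1}(b^{e_i,a}).
\]
Let $\Gamma=\max_{e,a}N(b^{e,a})$, so that $\|\Gamma\|_p\le(rn^2)^{1/p}\max_{j'<j}N_{j'}$. For $v\in\{1,2,4,\dots\}$, define
\[
w_i^{v,a}=\one(V_i(b)\le v)\,S_{i-1}(b^{e_i,a}),\qquad
X^{v,a}=\max_l\Big|\sum_{i\le l}w_i^{v,a}\He_a(\xi_{e_i})\Big| .
\]
The set $E_i$ is known before the $i$-th answer, so $w_i^{v,a}$ is predictable. The variable $\xi_{e_i}$ is standard normal and independent of the earlier answers. Moreover,
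\[
\sum_i(w_i^{v,a})^2\le\Gamma^2\sum_i\one(V_i(b)\le v)\,(V_i(b)-V_{i-1}(b))\le\Gamma^2v .
\]
By (F1), $\|X^{v,a}\|_p\le C\sqrt v\,\|\Gamma\|_p$.

Each $V_i(b)$ is an integer between $0$ and $(r!)^2n^{2r}$. If it is $0$, then $S_i(b)=0$. Otherwise $v/2<V_i(b)\le v$ for one of $O(\log n)$ powers of two, and then $|S_i(b)|\le\sum_aX^{v,a}$. Thus $N(b)\le\sum_{v,a}\sqrt{2/v}\,X^{v,a}$, which gives
\[
N_j\le Cn^{2/p}\log n\,\max_{j'<j}N_{j'} .
\]
By induction $N_r\le C(n^{2/p}\log n)^r$. Taking $p>2r/\delta$ finishes the proof.
\end{proof}

The second lemma says that the last share is invisible under independent noise. For $\theta\in[0,1]$, define the symmetric matrix $Q_\theta$, indexed by $\{0,\dots,m\}$, through
\[
s^\top Q_\theta s'=\sum_{j=1}^m(s_{j-1}-s_j)(s'_{j-1}-s'_j)+\theta s_ms'_m .
\]
It is tridiagonal, with entries bounded by $2$. For $\theta\in\{0,1\}$, this form is the inner product of the corresponding vectors~\eqref{eq:shares}.

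\begin{lemma}
\label{lem:chain}
Fix $m\ge2$ and $b,\delta>0$. For $v\in[n]$, let $s_{v,0}\in\{-1,1\}$ be fixed. Let all the $s_{v,j}$ with $1\le j\le m$ be independent of each other and of $\xi$, with density $e^{-|s|/b}/(2b)$. Let $\Phi(\theta)$ be the probability that an $M$-test accepts the array $\lambda s_u^\top Q_\theta s_v+\xi_{uv}$, where $\lambda>0$. If $\zeta:=\lambda(2M)^{1/4}\le1$, then
\[
|\Phi(1)-\Phi(0)|\le Cn^\delta\big(\zeta^2+\zeta^m\sqrt M\big),
\]
where $C$ depends only on $m,b,\delta$.
\end{lemma}

\begin{proof}
Write $G=G_0$. It and its derivatives are always evaluated at $\mu_{uv}=\lambda s_u^\top Q_\theta s_v$. We have
\begin{equation}
\label{eq:start}
\Phi'(\theta)=\frac\lambda2\sum_{u\ne v}\E[s_{u,m}s_{v,m}\,\partial_{uv}G].
\end{equation}

A \emph{diagram of order $r$} is a loopless multigraph $F$ with $r$ edges and no isolated vertices, together with a function $\psi_a:\R^{m+1}\to\R$ for each vertex $a$. Its \emph{value} is
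\[
\lambda^r\sum_\iota\E\Big[\prod_a\psi_a(s_{\iota(a)})\ \Big(\prod_{aa'\in F}\partial_{\iota(a)\iota(a')}\Big)G\Big],
\]
where $\iota$ ranges over the injections of the vertices of $F$ into $[n]$. A \emph{leaf} is a vertex of degree one, counting multiplicities. A diagram of order $r$ is \emph{admissible} if it has at most two leaves, and each leaf carries a coordinate function $\psi_a(s)=s_j$ with $j\ge m-r+1$. By~\eqref{eq:start}, $2\Phi'(\theta)$ is the value of an admissible diagram of order $1$.

\textbf{Extending a leaf.}
Take an admissible diagram of order $r<m$ with a leaf $a$ that carries $s_j$. Then $j\ge2$, so this is a Laplace coordinate. Let $\chi(s)=b(b+|s|)$. The Laplace density $\pi$ satisfies $(\chi\pi)'(s)=-s\pi(s)$. Hence $\E[sU(s)]=\E[\chi(s)U'(s)]$ for every bounded smooth $U$ with bounded derivative.

Fix $\iota$, put $v=\iota(a)$, and let $\Psi$ be the product of the other vertex functions. Since $\iota$ is injective, $\Psi$ does not depend on $s_v$. Writing $\partial^F$ for the product of derivatives, we get
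\[
\E[s_{v,j}\,\Psi\,\partial^FG]=\lambda\sum_{u\ne v}\E\big[\chi(s_{v,j})\,(Q_\theta s_u)_j\,\Psi\,\partial_{vu}\partial^FG\big].
\]
Here $(Q_\theta s_u)_j$ is a combination of at most three coordinates $s_{u,j'}$, all with $j'\ge j-1$. We split the sum according to $u$.
\begin{itemize}
\item If $u$ is outside the image of $\iota$, the diagram gains a new leaf, attached to $a$, that carries $s_{j'}$.
\item If $u=\iota(a')$, the diagram gains an edge $aa'$ and $\psi_{a'}$ is multiplied by $s_{j'}$. After this, $a'$ has degree at least two.
\end{itemize}
In both cases $a$ stops being a leaf. So the value is a linear combination, with bounded coefficients, of a bounded number of values of admissible diagrams of order $r+1$.

We repeat this step as long as possible. It expresses $\Phi'(\theta)$ as a combination of $O_m(1)$ values, with coefficients $O_m(1)$. Each final diagram either has no leaves and order between $2$ and $m$, or has order $m$ and at most two leaves. In a diagram of order $r$, the product of the vertex functions consists of $2r$ factors, each a coordinate or $\chi$ of a coordinate.

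\textbf{Bounding a final diagram.}
Suppose that it has order $r$ and $l$ leaves. Give each edge weight $\frac12$, and add $\frac12$ to the edge at each leaf. By (F2), at most $(2M)^{(r+l)/2}$ injections send all the edges of $F$ into a given set of $M$ edges. Also, each tuple of edges comes from at most $2^r$ injections. We condition on $s$ and apply Lemma~\ref{lem:der} with $\delta/2$. The absolute value of the diagram is at most
\[
Cn^{\delta/2}\,\lambda^r(2M)^{(r+l)/4}\ \E\Big(1+\max_{v,j}|s_{v,j}|\Big)^{2r}\le Cn^\delta\zeta^r(2M)^{l/4},
\]
because the expectation is $O(\log^{2r}n)$. The leafless diagrams thus contribute $Cn^\delta\zeta^2$, and the others $Cn^\delta\zeta^m\sqrt M$. Integrating over $\theta$ gives the claim.
\end{proof}

The third lemma trades a fraction of the independent noise for inner products of random vectors. Fix an integer $k\ge2$, and let $p_r(a)=\sum_{i=1}^ka_i^r$. The Jacobian of $(p_1,\dots,p_k)$ at $(1,2,\dots,k)$ is a nonzero multiple of a Vandermonde determinant. By the inverse function theorem, there are $t_0\in(0,\frac12]$ and a smooth curve $a:[0,t_0]\to(0,\infty)^k$, depending only on $k$, such that
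\begin{equation}
\label{eq:curve}
\frac{d}{dt}p_r(a(t))=\one(r=2),\qquad r=1,\dots,k .
\end{equation}
For an integer $D\ge1$, let $A_t$ be the diagonal $kD\times kD$ matrix in which each $a_i(t)/\sqrt D$ appears $D$ times.

\begin{lemma}
\label{lem:mask}
Let $z_1,\dots,z_n$ be independent standard normal vectors in $\R^{kD}$, independent of $\xi$. Let $\Phi(t)$ be the probability that an $M$-test accepts the array $z_u^\top A_tz_v+\sqrt{1-t}\,\xi_{uv}$. Then, with $C$ depending only on $k$,
\[
|\Phi(t_0)-\Phi(0)|\le Cn^2D\big(\sqrt{2M}/D\big)^{(k+1)/2}.
\]
\end{lemma}

\begin{proof}
Write $A=A_t$, $A'=dA_t/dt$ and $G=G_t$, evaluated at $\mu_{uv}=z_u^\top Az_v$. Let $\nabla$ be the symmetric $n\times n$ matrix with zero diagonal whose other entries are the commuting operators $\partial_{uv}$. Define
\[
U_r=\sum_{u,v\in[n]}\E\big[z_u^\top A'A^{r-1}z_v\ (\nabla^r)_{uv}G\big].
\]
The heat equation reads $\partial_tG_t=-\frac12\sum_e\partial_e^2G_t=-\frac14\tr(\nabla^2)G_t$. Therefore
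\[
\Phi'(t)=\tfrac12U_1-\tfrac14\E[\tr(\nabla^2)G].
\]
For a function $F$ of $\mu$, the gradient with respect to $z_v$ is $\sum_wAz_w\nabla_{vw}F$. Gaussian integration by parts in $z_v$ then gives, for any diagonal matrix $S$,
\[
\E[z_u^\top Sz_v\,F]=\one(u=v)\,\tr(S)\,\E F+\sum_w\E[z_u^\top SAz_w\,\nabla_{vw}F].
\]
Hence
\[
U_r=\tr(A'A^{r-1})\,\E[\tr(\nabla^r)G]+U_{r+1}.
\]
Now $\tr(A'A^{r-1})=r^{-1}D^{1-r/2}\frac d{dt}p_r(a(t))$. By~\eqref{eq:curve}, this is $\frac12$ for $r=2$ and $0$ for every other $r\le k$. The term $r=2$ cancels the heat term, and we are left with $\Phi'(t)=\frac12U_{k+1}$.

The quantity $U_{k+1}$ is a sum over walks of length $k+1$. A tuple of edges comes from at most two walks, and the coefficient of a walk is at most $CD^{-(k+1)/2}\max_v\|z_v\|^2$ in absolute value. The adjacency matrix of a graph with $M$ edges has norm at most $\sqrt{2M}$, so the graph has at most $n(2M)^{(k+1)/2}$ such walks. We condition on the $z_v$, apply Lemma~\ref{lem:der} with $\delta=\frac12$, and use $\E\max_v\|z_v\|^2\le nkD$. This gives
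\[
|U_{k+1}|\le Cn^{1/2}\cdot nD\,D^{-(k+1)/2}\cdot n^{1/2}(2M)^{(k+1)/4}.
\]
Integrating over $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may depend on $\eps$ and $q_0$, and $B$ is assumed large in terms of them. Set
\[
m=2+\lceil8/\eps\rceil,\qquad b=\frac{4m}{\log((1-q_0)/q_0)},\qquad\omega=\frac{\sqrt{e(m+1)}}B,
\]
\[
k=\lceil160/\eps\rceil,\qquad D=\big\lceil B^{\eps/4}\sqrt{2M}\big\rceil,\qquad N=\lceil B^{15}\rceil .
\]
Take $t_0$ and $A_t$ as above. Let $\sigma_l=c(1-t_0)^{l/2}/\sqrt D$ for $l\ge0$. We choose the constant $c>0$ so that
\begin{equation}
\label{eq:c}
4kD\,\|A_{t_0}\|\sum_{l\ge0}\sigma_l\le\tfrac14 ,
\end{equation}
which is possible because $\|A_{t_0}\|=O(D^{-1/2})$. Let $\Lambda=O(\log B)$ be the least integer with $\sigma_\Lambda\le1/(4N^2)$.

\textbf{The distributions.}
Draw a symmetric $N\times N$ matrix $\Xi$ with zero diagonal and independent standard normal entries above it. If all its entries are at most $N$ in absolute value, then $\frac14I+\sigma_\Lambda\Xi$ is diagonally dominant. In that case it is the Gram matrix of vectors $w_1,\dots,w_N\in\R^N$ of norm $\frac12$. Otherwise, let all the $w_j$ be zero. The matrix $\Xi$ is the only randomness in the choice of $\rho_\theta$.

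A sample from $\rho_\theta$ is built from three independent parts.
\begin{enumerate}
\item Draw $y$ with $\Prob(y=-1)=q$. Form $\phi^\theta$ as in~\eqref{eq:shares}, using Laplace variables of scale $b$. If $\omega\|\phi^\theta\|>\frac12$, replace $\phi^\theta$ by $(\theta y,0,\dots,0)$.
\item Draw independent standard normal vectors $z^0,\dots,z^{\Lambda-1}\in\R^{kD}$, and let $\bar z$ be the concatenation of the vectors $(\sigma_lA_{t_0})^{1/2}z^l$. If $\|\bar z\|>\frac12$, replace $\bar z$ by $0$.
\item Draw $J$ uniformly from $[N]$.
\end{enumerate}
The input is $x=(\omega\phi^\theta,\ \bar z,\ w_J,\ \nu e_J)$. Here $e_J$ is a standard basis vector of $\R^N$, and $\nu\ge0$ is chosen so that $\|x\|=1$. The dimension is $m+1+\Lambda kD+2N\le B^{16}$.

For $\theta=1$, the coordinates of $\phi^1$ always add up to $y$. So $y$ is a linear function of $x$, and by~\eqref{eq:norms} its squared RKHS norm is at most $e(m+1)/\omega^2=B^2$.

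For $\theta=0$, the input is a function of $(s_j-y)_{j=1}^m$ and of variables independent of $y$ and $s$. The densities of this vector given $y=1$ and given $y=-1$ are within a factor $e^{2m/b}$ of each other. Hence, almost surely,
\[
\frac{\Prob(y=-1\mid x)}{\Prob(y=1\mid x)}\le\frac q{1-q}\,e^{2m/b}\le\sqrt{\frac{q_0}{1-q_0}}<1 ,
\]
and $\rho_0$ is trivial. This proves the first property.

\textbf{Reduction to an array.}
The labels have the same law under $\Prob_0$ and $\Prob_1$, and they are independent of $\Xi$. We condition on them. The algorithm touches at most $2M$ inputs. We can therefore simulate it with a pool of $2M$ independent inputs from each of the two class-conditional laws: when an index is first touched, we assign to it an unused input with the right label. The pool has $n=4M\le B^5$ points, with fixed labels. The diagonal kernel values equal $1$, and the others are functions of the inner products. So it is enough to consider an $M$-test on the array $\langle x_u,x_v\rangle$ of the pool.

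Next we discard some rare events. Two points share their index $J$ with probability at most $n^2/N\le B^{-5}$. The vector $\phi^\theta$ is replaced only if some Laplace variable is at least of order $B$ in absolute value. By~\eqref{eq:c}, the vector $\bar z$ is replaced only if $\|z^l\|^2>4kD$ for some $l$. For each $l$ this has probability at most $e^{-kD/2}$, and $D\ge B^{\eps/4}$. An entry of $\Xi$ exceeds $N$ in absolute value with probability at most $2e^{-N^2/2}$. Over the whole pool, these events have total probability $O(B^{-5})$.

When the indices $J_v$ are distinct, the entries $\Xi_{J_uJ_v}$ are independent standard normal variables. So, under $\Prob_\theta$, the array of inner products is within $O(B^{-5})$ in total variation of
\begin{equation}
\label{eq:real}
\omega^2s_u^\top Q_\theta s_v+\sum_{l<\Lambda}\sigma_l\,(z^l_u)^\top A_{t_0}z^l_v+\sigma_\Lambda\xi_{uv}.
\end{equation}

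\textbf{Raising the noise level.}
For $l=\Lambda-1,\dots,0$ in turn, we replace
\[
\sigma_l(z^l_u)^\top A_{t_0}z^l_v+\sigma_{l+1}\xi_{uv}
\qquad\text{by}\qquad
\sigma_l(z^l_u)^\top A_0z^l_v+\sigma_l\xi_{uv}.
\]
The other summands are independent of these two, so a test can generate them and add them by itself. Since $\sigma_{l+1}=\sigma_l\sqrt{1-t_0}$, Lemma~\ref{lem:mask} applies after division by $\sigma_l$. Using $D\le B^3$, each replacement changes the acceptance probability by at most $CB^{13}B^{-\eps k/8}\le CB^{-7}$. After all of them,~\eqref{eq:real} has become
\[
\sigma_0\big(\lambda s_u^\top Q_\theta s_v+\xi_{uv}\big)+\sum_{l<\Lambda}\sigma_l(z^l_u)^\top A_0z^l_v,
\qquad\text{where }\lambda=\frac{\omega^2}{\sigma_0}\le\frac{C\sqrt D}{B^2}.
\]

\textbf{Removing the last share.}
The test can also generate the last sum by itself, so Lemma~\ref{lem:chain} applies. Since $M\le B^{4-\eps}$,
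\[
\zeta^2=\lambda^2\sqrt{2M}\le CB^{\eps/4}M/B^4\le B^{-\eps/2}.
\]
By the choice of $m$, we also have $\zeta^{m-2}\sqrt M\le B^{-(m-2)\eps/4}B^2\le1$. Taking $\delta=\eps/20$, so that $n^\delta\le B^{\eps/4}$, and collecting the errors, we obtain
\[
|\Prob_1(\mathrm{accept})-\Prob_0(\mathrm{accept})|\le CB^{\eps/2}\frac M{B^4}+O(B^{-5})+O(\Lambda B^{-7})\le\frac M{B^{4-\eps}} .\qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:predict}, \ref{cor:price} and \ref{cor:svm}}

\begin{proof}[Proof of Corollary~\ref{cor:predict}]
Apply Theorem~\ref{thm:main} with $M=\lfloor\eta B^{4-\eps}/2\rfloor\ge1$. Given $T+1$ labeled samples, hide $y_0$ and run the learner. Accept if it stops within $M$ evaluations and its guess is wrong. Under $\Prob_1$ this has probability at most $q-\eta$. Every realization of $\rho_0$ has Bayes risk $q$, so under $\Prob_0$ it has probability at least $q-\Prob_0(\Cost>M)$. Hence
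\[
\Prob_0(\Cost\ge M+1)\ge\eta-M/B^{4-\eps}\ge\eta/2 .
\]
The expected cost under $\Prob_0$ is therefore at least $\eta^2B^{4-\eps}/4$, and the same holds for some realization of $\rho_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For the first part, fix $\delta\in(0,\frac12)$ and let $B=T^{1/2-\delta}$. A $B$-separable distribution has Bayes risk $0$ and $A^\ell_T\le2T^{-\delta}$, so the error on it tends to $0$ uniformly. Corollary~\ref{cor:predict} with $q=\frac14$ and $\eta=\frac18$ gives $C_T\ge T^{(1/2-\delta)(4-\eps)}/256$ for large $T$. Both $\delta$ and $\eps$ are arbitrary.

For the second part, fix $0<a<\beta/(1+\beta)$, and let $q=T^{-a}$ and $B^2=q^{-(1-\beta)/\beta}$. Consider a $B$-separable distribution with $\Prob(y=-1)=q$. For $\gamma\le1$, we try in~\eqref{eq:class} both the constant $1$ and the function that gives the labels. The infimum is then at most
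\[
\min\{2q+e\gamma,\ \gamma B^2\}\le e\gamma+(2q)^{1-\beta}(\gamma B^2)^\beta\le5\gamma^\beta .
\]
For $\gamma>1$ we use $h=0$. So the distribution is in $\mathcal P_\beta$, and for large $T$ the error on it is at most $q/2$. Since $\beta<\frac13$, we have $q\ge1/B$, and Corollary~\ref{cor:predict} applies with $\eta=q/2$. It gives $C_T\ge q^2B^{4-\eps}/16$. As $a\to\beta/(1+\beta)$ and $\eps\to0$, the exponent of $T$ in this bound tends to $(2-4\beta)/(1+\beta)$, which is larger than $2-6\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:svm}]
Suppose that the algorithm always makes at most $M$ evaluations, with $1\le M\le B^{4-\eps}$. Apply Theorem~\ref{thm:main} with $q=0.4$, and accept when the estimate is at most $\frac14$. Under $\Prob_1$ the minimum is $0$, so we accept with probability at least $\frac23$. Under $\Prob_0$ every function has hinge risk at least $0.8$. By (F3) and $T\ge300B^2$, the empirical minimum then exceeds $\frac12$ with probability at least $0.99$, so we accept with probability at most $\frac13+0.01$. Hence $M/B^{4-\eps}\ge0.3$.
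\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
Let $d=\lceil4B^2\rceil$. If $d>T/16$, the bound holds for $\hat f=0$, so assume that $d\le T/16$. Put $J=\lfloor\frac12\log_2(T/d)\rfloor$, and note that $d2^J\le\sqrt{dT}\le T/4$. The first $d2^J$ inputs are the \emph{centers}. The last $T'=\lfloor T/2\rfloor$ samples form the validation set, which is independent of the centers.

\textbf{The algorithm.}
Let $\mathcal C_0$ contain only the constant classifier $1$. For $1\le j\le J$, let $\mathcal C_j$ consist of the signs of all the sums of at most $d$ terms $\pm K(x_i,\cdot)$ with $1\le i\le d2^j$. Then $|\mathcal C_j|\le T^d$. Set $T_j=\lceil T'2^{-j}\rceil$ and $\kappa_j=2^{j-J-1}$. For $c\in\mathcal C_j$ and $c'\in\mathcal C_{j-1}$, let
\[
Z=\one(c(x)\ne y)-\one(c'(x)\ne y),
\]
and let $\hat\Delta_j(c,c')$ be the mean of $Z+\kappa_jZ^2$ over the first $T_j$ validation samples. Choose $\hat c_j\in\mathcal C_j$, $j=0,\dots,J$, to minimize $\sum_{j=1}^J\hat\Delta_j(\hat c_j,\hat c_{j-1})$. Return the expansion $\hat f$ that defines $\hat c_J$. Level $j$ needs $d2^jT_j=O(dT)$ evaluations, so the total is $O(dT\log T)$.

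\textbf{Deviations.}
We have $e^{u-u^2}\le1+u$ for $u\ge-\frac12$. Taking $u=-\kappa_jZ$, and conditioning on the centers, we get
\[
\E\exp\Big(\kappa_jT_j\big[\Risk(c)-\Risk(c')-\hat\Delta_j(c,c')\big]\Big)\le1 .
\]
Summing over at most $T^{2d}$ pairs and using Jensen's inequality,
\[
\E\max_{c,c'}\big[\Risk(c)-\Risk(c')-\hat\Delta_j(c,c')\big]\le\frac{2d\log T}{\kappa_jT_j}\le12\sqrt{d/T}\,\log T .
\]
Let $c^*_j\in\mathcal C_j$ be any classifiers that depend only on the centers. We telescope the risks, use the minimality of the chosen sequence, and note that $Z^2=\one(c(x)\ne c'(x))$. This gives
\begin{equation}
\label{eq:chain}
\E\Risk(\hat c_J)\le\E\Risk(c^*_J)+\sum_{j=1}^J\kappa_j\Prob\big(c^*_j(x)\ne c^*_{j-1}(x)\big)+12J\sqrt{d/T}\,\log T .
\end{equation}

\textbf{A good sequence.}
Fix $h$ with $\nK h\le B$, and let $\eta=\E|h(x)-f_c(x)|$. The set $S=\{x:f_c(x)h(x)\ge\frac12\}$ has probability at least $1-2\eta$. For the analysis only, run the Perceptron on the centers with the labels $f_c(x_i)$, skipping the centers outside $S$. It makes at most $4B^2\le d$ mistakes, so the signs of its first $d2^j$ iterates belong to $\mathcal C_j$. The expected number of mistakes in those rounds is the sum, over the iterates, of the probability of disagreeing with $f_c$ at a fresh point that falls in $S$. Let $c^*_j$ be the best of these iterates given the centers. Then
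\[
\Prob(c^*_j(x)\ne f_c(x))\le2^{-j}+2\eta ,
\]
and this also holds for $j=0$. Since $\sum_j\kappa_j\le1$, inequality~\eqref{eq:chain} gives
\[
\E\Risk(\hat c_J)-\Risk(f_c)\le6\eta+\big(1+\tfrac32J\big)2^{-J}+12J\sqrt{d/T}\,\log T .
\]
The first claim follows because $2^{-J}\le2\sqrt{d/T}$. For the second, use~\eqref{eq:class} with $\gamma=T^{-1/(1+\beta)}$. It provides $h$ with $\eta\le6\gamma^\beta$ and $\nK h^2\le6\gamma^{\beta-1}$, so we take $B^2=6\gamma^{\beta-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Write $K_i=K(x_i,\cdot)$. We need a standard property of Nystr\"om subspaces; compare~\cite{RudiCR15}.

\begin{lemma}
\label{lem:nys}
Given the sample, in each round of Algorithm~\ref{alg:smooth}, with probability at least $1-T^{-3}$,
\begin{equation}
\label{eq:nys}
\frac1T\sum_{i=1}^T\big((I-P)f\big)(x_i)^2\le\frac{\nK f^2}k\qquad\text{for all }f\in\HK .
\end{equation}
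\end{lemma}

\begin{proof}
If $k\ge T$, the left side is zero. Otherwise, it suffices to work in the span of the $K_i$, whose dimension is at most $T$. Let $\Sigma=\frac1T\sum_iK_i\otimes K_i+\frac1kI$. For a uniform index $i$, the matrix $\Sigma^{-1/2}(K_i\otimes K_i+\frac1kI)\Sigma^{-1/2}$ has mean $I$ and norm at most $k+1\le2k$. By (F4), with probability at least $1-T^{-3}$, the average of $K_i\otimes K_i+\frac1kI$ over the drawn indices dominates $\Sigma/2$. We evaluate both quadratic forms at $(I-P)f$, which vanishes at the drawn points, and obtain~\eqref{eq:nys}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Comparing with $f=0$ shows that $\nK{\hat f}\le\ell(0)/\tau$ always holds. We may therefore assume that $T$ is large in terms of $\ell$. A round reads the columns of the drawn indices and one more entry for each pair in line~6, so it costs $O(Tk\log T)$.

Let $g=\frac1T\sum_ia_iK_i$ be the gradient of $\EH$ at $\hat f$, and let $\tilde K_{ij}=\langle K_i,(I-P)K_j\rangle_K$. Also let $a_i^*=y_i\ell'(y_i\fl(x_i))$ and $g^*=\frac1T\sum_ia^*_iK_i$. By the optimality of $\fl$, we have $\E[a^*_i\mid x_i]=0$.

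\textbf{A good event.}
Inequality~\eqref{eq:nys} is equivalent to the bound $\|\tilde K/T\|\le1/k$ on the operator norm. Since $\tr(\tilde K/T)\le1$, it implies $T^{-2}\sum_{i,j}\tilde K_{ij}^2\le1/k$. The terms averaged in line~6 then have mean $\nK{(I-P)g}^2$, variance at most $1/k$, and absolute value at most $1$. For $\sqrt T\le k<T$, Bernstein's inequality gives
\begin{equation}
\label{eq:test}
\big|Z-\nK{(I-P)g}^2\big|\le1/T\le\tau^2 ,
\end{equation}
except with probability $2\exp(-4k^2\log T/T)\le2T^{-4}$. For $k\ge T$ we have $\tilde K=0$, so~\eqref{eq:test} holds too.

Since $\E\nK{g^*}\le T^{-1/2}$, McDiarmid's inequality gives $\nK{g^*}\le\tau/2$, except with probability $T^{-3}$. Finally, we apply (F3) with $\delta=T^{-3}$ to the radii $1,2,4,\dots$ up to $T$. Except with probability $O(T^{-3}\log T)$, this gives
\begin{equation}
\label{eq:gen}
\EL(f)\le\EH(f)+\tau(1+\nK f)\qquad\text{whenever }\nK f\le T/2 .
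\end{equation}
All these statements hold together, in all the rounds, with probability $1-O(T^{-2})$. The complementary event contributes $O(T^{-3/2})$ to the expected risk and $O(\log T)$ to the expected cost. From now on we work on the good event, and we fix $h\in\HK$.

\textbf{Risk.}
The optimality conditions for line~5 give $\nK{Pg}\le\tau$ and $\langle g,\hat f\rangle_K=-\tau\nK{\hat f}$. In the last round,~\eqref{eq:test} gives $\nK{(I-P)g}^2\le3\tau^2$, so $\nK g\le2\tau$. By convexity,
\[
\EH(\hat f)\le\EH(h)+\langle g,\hat f-h\rangle_K\le\EH(h)-\tau\nK{\hat f}+2\tau\nK h .
\]
Together with~\eqref{eq:gen}, this gives $\EL(\hat f)\le\EH(h)+\tau+2\tau\nK h$. Taking expectations, and then the infimum over $h$, proves the first bound.

\textbf{Cost.}
Define
\[
\Delta_i(t)=\ell(y_it)-\ell(y_i\fl(x_i))-a^*_i\,(t-\fl(x_i)),\qquad
\Delta(f)=\frac1T\sum_i\Delta_i(f(x_i)).
\]
Then $\E\Delta(h)=\EL(h)-\EL(\fl)$. Each $\Delta_i$ is nonnegative and $H$-smooth. Therefore $\Delta_i'(t)^2\le2H\Delta_i(t)$, and so $\Delta_i(t+u)\le2\Delta_i(t)+Hu^2$.

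The functions $\Delta(f)$ and $\EH(f)-\langle g^*,f\rangle_K$ differ by a constant. In any round, the optimality of $\hat f$ against $Ph$, the bound $\nK{g^*}\le\tau/2$, and~\eqref{eq:nys} give
\[
\Delta(\hat f)\le\Delta(Ph)+\tfrac32\tau\nK h\le2\Delta(h)+\frac{H\nK h^2}k+\tfrac32\tau\nK h .
\]
Since $a_i-a^*_i=\Delta_i'(\hat f(x_i))$ and $\|\tilde K/T\|\le1/k$, we also have
\[
\nK{(I-P)(g-g^*)}^2\le\frac1{kT}\sum_i(a_i-a_i^*)^2\le\frac{2H\Delta(\hat f)}k .
\]
The right side is at most $\tau^2/4$ as soon as
\[
k\ge k^*:=40H\left(\frac{\Delta(h)}{\tau^2}+\frac{\nK h}\tau\right).
\]
In that case $\nK{(I-P)g}\le\tau$, and by~\eqref{eq:test} the algorithm stops. The last value of $k$ is thus at most $\lceil\sqrt T\rceil+2k^*$, and the total cost is $O\big((\sqrt T+k^*)\,T\log T\big)$. Taking expectations, and then the infimum over $h$, proves the second bound.
\end{proof}

\end{document}
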